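# On the Existence of Consistent Estimators for Regression with Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms, active learners and controllers choose each input after seeing the earlier labels. We ask when the regression function can be recovered from such data, even just at the sampled points. The question is well studied for linear and kernel models. For general classes, the known guarantees assume online learnability, and it was unclear whether this is necessary. We give a necessary and sufficient condition for arbitrary bounded classes: a consistent estimator exists exactly when a noiseless two-player game can be won with probability $e^{-o(n)}$. For convex classes, this is equivalent to online learnability. For binary classes, it lies strictly between finite Littlestone dimension and finite VC dimension. With thresholds, the best estimator gets $\Theta(\sqrt n)$ of $n$ labels wrong, while empirical risk minimization gets $\Theta(n)$ wrong. With halfplanes, no estimator improves on the noisy labels themselves.

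## 1 INTRODUCTION

Much of the data used in machine learning is gathered by algorithms that react to what they observe. The usual model for such data is *stochastic regression*. Each input $x_t$ depends on the past in an arbitrary way, and the label satisfies

$$\mathbb E[y_t\mid x_1,y_1,\dots,x_{t-1},y_{t-1},x_t]=f(x_t) \tag{1}$$

for an unknown $f$ in a known class $\mathcal F$. A minimal goal is to remove the noise: after $n$ rounds, we want estimates with $\sum_t|\hat f_t-f(x_t)|=o(n)$. In-sample guarantees of this kind underlie confidence sets for bandits (Russo and Van Roy, 2013) and offline regression oracles (Foster et al., 2024).

If the inputs are fixed in advance, finite VC or fat-shattering dimension suffices (Alon et al., 1997). If they are adaptive, the general guarantees rest on a uniform law of large numbers for martingales, which holds exactly for the online learnable classes (Rakhlin et al., 2015a). This excludes even thresholds on the line. Yet the failure of uniform convergence does not rule out a better estimator.

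We study two questions. 1) For which classes does a consistent estimator exist? 2) Does the answer coincide with statistical or with online learnability? Our contributions are as follows.

- In Section 5, we answer the first question for arbitrary bounded classes. The condition is a covering property that does not involve the noise. To our knowledge, this is the first characterization for this problem.
- In Section 6.1, we prove that a convex class admits a consistent estimator if and only if it is online learnable. This remains true when the estimator knows the sampling rule.
- In Section 6.2, we answer the second question in the negative. Unions of a bounded number of intervals, and all classes of VC dimension one, admit consistent estimators. A class of VC dimension two does not. For halfspaces in $\mathbb R^3$, estimation is impossible even under a known sampling rule.

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 motivates and defines the condition.

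## 2 RELATED WORK

For linear models, Lai and Wei (1982) gave conditions for the consistency of least squares under adaptive sampling, and Abbasi-Yadkori et al. (2011) gave the standard confidence ellipsoids. Lattimore (2023) showed that the latter cannot be improved in general in continuous time. Khamaru et al. (2021) proved minimax lower bounds for linear models, and Hu and Simchi-Levi (2026) did so for confidence widths in kernel regression. Chen et al. (2026) ruled out nontrivial scale-invariant self-normalized bounds above dimension one. All these results depend on the linear structure.

For general classes, online learnability characterizes uniform martingale convergence (Rakhlin et al., 2015a) and uniform convergence under adversarial sampling (Alon et al., 2021). The closest work is by Dawid and Tewari (2022), who show that it also characterizes learning under general stochastic processes. They do not assume (1), and their risk averages over the conditional distributions of the examples. We show that the equivalence fails for the in-sample error under (1). Block et al. (2024) go beyond online learnable classes by requiring smoothed inputs, whereas we leave the inputs unrestricted.

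Our proofs use several known ideas. That two forecasters who pass common calibration tests must agree goes back to Dawid (1985). Averaging exponential supermartingales is the method of mixtures (Robbins, 1970). Guessing a transcript with shared randomness is standard in communication complexity (Kerenidis et al., 2012). Two of our sampling rules use the bisection scheme of Horstein (1963).

## 3 PROBLEM SET-UP

**Notation.** We write $x_{\le t}=(x_1,\dots,x_t)$ and set $\operatorname{sign}(0)=1$. Given data with $N$ rounds, let $\|f-g\|=\sum_{t\le N}|f(x_t)-g(x_t)|$. We use the same notation for vectors of estimates.

**Setting and Assumptions.** The domain $\mathcal X$ is any nonempty set.

- **(H1)** $\mathcal F\subseteq[-\rho,\rho]^{\mathcal X}$ is nonempty, and $0<\rho<1$.
- **(H2)** The inputs come from a *design*. Given the history, a design either stops or draws the next input, possibly at random. It collects $N\le n$ samples. To avoid measurability issues, its distributions are discrete.
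- **(H3)** The labels $y_t\in\{\pm1\}$ satisfy (1) for some $f\in\mathcal F$.

Labels in $[-1,1]$ reduce to (H3) by unbiased rounding. An estimator sees all the data and outputs $\hat f\in\mathbb R^N$. The minimax error is

$$R_n(\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal F,\ \text{design}}\ \mathbb E\|\hat f-f\| .$$

We call $\mathcal F$ *estimable* if $R_n(\mathcal F)=o(n)$. By boundedness, the squared error gives the same notion. The estimator does not know the design unless we say so.

For $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, the class $\rho\mathcal H$ models labels flipped with probability $\eta=(1-\rho)/2$. In this case $E_n(\mathcal H)=R_n(\rho\mathcal H)/(2\rho)$ is the minimax expected number of wrongly recovered labels. Returning the noisy labels shows that $E_n(\mathcal H)\le\eta n$.

Consider a complete binary tree with $d$ levels, whose nodes $\nu$ carry a point $x_\nu$ and a number $s_\nu$. It is *$\gamma$-shattered* if for every path $\omega\in\{\pm1\}^d$ some $f\in\mathcal F$ satisfies $\omega_t(f(x_{\omega_{<t}})-s_{\omega_{<t}})\ge\gamma$ for all $t$. We call $\mathcal F$ *online learnable* if, for every $\gamma>0$, such trees have bounded depth (Rakhlin et al., 2015b). For binary classes this means finite Littlestone dimension.

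## 4 WEIGHTS THAT DO NOT SEE THE NOISE

Least squares compares the target $f$ with a rival $g$ by weighting each residual $y_t-f(x_t)$ with $g(x_t)-f(x_t)$. When $g$ is selected from the data, this weight can depend on $y_t$. An adaptive design can exploit the resulting bias in every round.

**Example 1.** Let $\mathcal H$ consist of the thresholds $\operatorname{sign}(\theta-x)$, and let the target $h$ have $\theta=0$. Run a binary search on $(0,1)$ that moves right after the label $+1$ and left after $-1$. Some threshold fits all the noisy labels, so least squares gets $\eta n$ labels wrong on average.

Now choose $\hat h$ to minimize $|\sum_t(y_t-\rho\hat h(x_t))|$. Thresholds are nested, so

$$\rho\|\hat h-h\|=\Big|\sum_t\rho\big(\hat h(x_t)-h(x_t)\big)\Big|\le2\Big|\sum_t\big(y_t-\rho h(x_t)\big)\Big| .$$

The right side has expectation at most $2\sqrt n$ under every design.

The second estimator weights every residual by one. In general, the weights used to test a candidate may depend on that candidate and on $x_{\le t}$ without creating bias. To conclude that two candidates that pass are close, we need them to have used the *same* weights, and these must follow the sign of their difference. This leads to a game.

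**The comparison game.** Alice holds $f\in\mathcal F$ and Bob holds $g\in\mathcal F$. They see $x_1,\dots,x_n$ one at a time, and they cannot communicate. In round $t$ they output signs $a_t(f;x_{\le t})$ and $b_t(g;x_{\le t})$. At scale $\gamma\ge0$, they win the round if

$$a_t=b_t\qquad\text{and}\qquad a_t\,\big(f(x_t)-g(x_t)\big)\ge-\gamma. \tag{2}$$

They win the game if they win all $n$ rounds. A *strategy* is a probability distribution over pairs of such maps $(a,b)$, so the players share randomness. Define

$$C_n(\mathcal F,\gamma)=-\ln\ \sup_{\text{strategy}}\ \inf_{f,\,g,\,x_{\le n}}\ \mathbb P(\text{win}).$$

Thus $e^{C_n}$ is a fractional covering number: it measures how many deterministic strategies are needed to cover all instances $(f,g,x_{\le n})$. Playing common random signs shows that $C_n\le n\ln2$.

## 5 A NECESSARY AND SUFFICIENT CONDITION

We first turn a strategy into an estimator, and then turn the existence of an estimator into a strategy.

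**Theorem 1.** *Assume (H1–H3). For all $n\ge1$ and $\gamma\ge0$,*

$$R_n(\mathcal F)\le2\gamma n+\sqrt{8n\,C_n(\mathcal F,\gamma)} .$$

**Theorem 2.** *Assume (H1–H3). Let $\gamma>0$, $\beta=\min(1-\rho,\gamma/2)$ and $s\in(0,1/2]$. If $R_n(\mathcal F)\le\beta s^2n/8$, then*

$$C_n(\mathcal F,\gamma)\le n\,s\ln(44/s).$$

**Corollary 1.** *$\mathcal F$ is estimable if and only if $C_n(\mathcal F,\gamma)=o(n)$ for every $\gamma>0$. If it is not estimable, then $R_n(\mathcal F)\ge cn$ for some $c>0$ and all $n$.*

**Remark.** Rescaling $\mathcal F$ does not affect the condition. In particular, whether a binary class is estimable does not depend on the noise rate $\eta\in(0,1/2)$.

Theorem 2 needs two lemmas, proved in the Appendix. The first says that estimation is hard when two distant targets explain the same data.

**Lemma 1.** *Let $f,g\in\mathcal F$ and a data set with $N\le n$ rounds be jointly random, with finitely many possible values. Suppose that for every $t$, on the event $N\ge t$,*

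$$\mathbb E[y_t\mid f,x_{\le t},y_{<t}]=f(x_t),\qquad\mathbb E[y_t\mid g,x_{\le t},y_{<t}]=g(x_t). \tag{3}$$

*Then $R_n(\mathcal F)\ge\frac12\mathbb E\|f-g\|$. If the data follow one and the same design given each value of $f$ and given each value of $g$, the bound also holds for estimators that know this design.*

The second lemma concerns a single round. If the players cannot win it reliably, then we can produce an observation that is valid for both targets and on which they often differ. The value $z=0$ means that no observation is produced.

**Lemma 2.** *Let $(f,g)$ be a finitely supported random pair in $\mathcal F^2$, let $x\in\mathcal X$ and $\epsilon\in(0,1]$, and let $\gamma,\beta$ be as in Theorem 2. There are maps $a,b:\mathcal F\to\{\pm1\}$ and a conditional distribution of $z\in\{-1,0,1\}$ given $(f,g)$ such that $\mathbb P(z\ne0)\le\epsilon$ and*

$$\mathbb E\big[|z|\,(z-f(x))\,\big|\,f\big]=0,\qquad\mathbb E\big[|z|\,(z-g(x))\,\big|\,g\big]=0, \tag{4}$$

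$$\mathbb E\big[|z|\,|f(x)-g(x)|\big]\ge\epsilon\beta\ \mathbb P\big(a(f),b(g)\text{ violate (2) at }x\big). \tag{5}$$

**Proof of Theorem 1.** Fix $\lambda>0$ and a strategy that wins every instance with probability at least $p>0$. For each candidate $h\in\mathcal F$, define

$$A(h)=\mathbb E_{(a,b)}\exp\Big(-\lambda\sum_{t\le N}a_t(h;x_{\le t})\,(y_t-h(x_t))\Big),$$

$$B(h)=\mathbb E_{(a,b)}\exp\Big(\lambda\sum_{t\le N}b_t(h;x_{\le t})\,(y_t-h(x_t))\Big).$$

The expectations are over the strategy only. Note that $B\ge e^{-2\lambda n}$. Given a tolerance $\xi>0$, the estimator returns any $\hat f\in\mathcal F$ with $B(\hat f)\le e^{\lambda\xi}\inf_hB(h)$.

Fix the data and any $f,g\in\mathcal F$, and extend $x_{\le N}$ arbitrarily to length $n$. When the players win this instance, the exponents in $A(f)$ and $B(g)$ add up to

$$\lambda\sum_{t\le N}a_t\,(f(x_t)-g(x_t))\ge\lambda\big(\|f-g\|-2\gamma n\big),$$

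because $a_t$ can have the wrong sign only if $|f(x_t)-g(x_t)|\le\gamma$. By the Cauchy–Schwarz inequality,

$$A(f)\,B(g)\ge p^2\exp\big(\lambda(\|f-g\|-2\gamma n)\big). \tag{6}$$

This holds for all data and all pairs. Taking $f$ to be the target and $g=\hat f$, we get

$$\|\hat f-f\|\le2\gamma n+\xi+\frac{2\ln(1/p)+\ln A(f)+\ln B(f)}{\lambda}.$$

For fixed $(a,b)$, the weights in $A(f)$ and $B(f)$ are determined before $y_t$ is drawn. Applying Hoeffding's lemma round by round, with weight zero after stopping, gives $\mathbb EA(f)\le e^{\lambda^2n/2}$ and $\mathbb EB(f)\le e^{\lambda^2n/2}$. By Jensen's inequality,

$$\mathbb E\|\hat f-f\|\le2\gamma n+\xi+\frac{2\ln(1/p)}{\lambda}+\lambda n .$$

Optimize over $\lambda$, and let $\xi\to0$ and $p\to e^{-C_n}$. ∎

**Proof of Theorem 2.** Put $\epsilon=s/2$ and $p=(s/44)^{sn}$. Draw an instance $(f,g,x_{\le n})$ from an arbitrary finitely supported distribution $\mu$. We first show that some deterministic strategy wins with $\mu$-probability at least $p$.

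*Constructing the data.* Define $z_1,\dots,z_n$ recursively, and let $G_t=(x_{\le t},z_{<t})$. For each value of $G_t$ of positive probability, apply Lemma 2 to the point $x_t$ and the conditional law of $(f,g)$ given $G_t$. Draw $z_t$ from the resulting distribution, using fresh randomness. Denote the resulting signs by $a_t(f;G_t)$ and $b_t(g;G_t)$, and set them to $1$ on values of $G_t$ of probability zero. Let $L$ be the number of rounds in which these signs violate (2).

Form a data set from the pairs $(x_t,z_t)$ with $z_t\ne0$, in their original order. We check that it satisfies (3). Round $t$ supplies the $j$th observation exactly when $z_t\neq0$ and $z_{<t}$ has $j-1$ nonzero entries. In that case, the first $j-1$ observations and the $j$th input are functions of $G_t$. Let $\phi$ be any function of these and of $f$. By (4),

$$\sum_{t=1}^n\mathbb E\Big[\phi\cdot\mathbf 1\Big\{\sum_{i<t}|z_i|=j-1\Big\}\,|z_t|\,(z_t-f(x_t))\Big]=0 .$$

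This is (3) for $f$ and the $j$th observation. The same argument applies to $g$. Lemma 1 and (5) now give

$$R_n(\mathcal F)\ge\frac12\sum_{t=1}^n\mathbb E\big[|z_t|\,|f(x_t)-g(x_t)|\big]\ge\frac{\epsilon\beta}{2}\,\mathbb EL .$$

By the hypothesis on $R_n$, we obtain $\mathbb EL\le sn/2$.

*Constructing a strategy.* Define corrections $e_t,e_t'\in\{\pm1\}$ as follows. If the signs satisfy (2) in round $t$, both corrections equal $1$. Otherwise, choose them so that

$$e_ta_t=e_t'b_t=\operatorname{sign}(f(x_t)-g(x_t)).$$

The triple $M_t=(z_t,e_t,e_t')$ has twelve possible values. Let $K$ count the rounds with $M_t\ne(0,1,1)$. Then $\mathbb EK\le\epsilon n+\mathbb EL\le sn$.

The players do not know $M=(M_t)_{t\le n}$, so they guess it with their shared randomness. Independently in each round, they guess $(0,1,1)$ with probability $1-s$ and each other value with probability $s/11$. With the guess $(\tilde z_t,\tilde e_t,\tilde e_t')_{t\le n}$, they play

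$$\tilde e_t\,a_t(f;x_{\le t},\tilde z_{<t})\qquad\text{and}\qquad\tilde e'_t\,b_t(g;x_{\le t},\tilde z_{<t}).$$

They win whenever the guess equals $M$. Since $1-s\ge4^{-s}$ on $[0,1/2]$, Jensen's inequality shows that this has probability

$$\mathbb E\big[(1-s)^{n-K}(s/11)^K\big]\ge4^{-sn}(s/11)^{\mathbb EK}\ge p .$$

Fixing the best guess gives the required deterministic strategy.

*Passing to all instances.* Since $\mu$ was arbitrary, the minimax theorem gives, for every finite set of instances, a strategy that wins each of them with probability at least $p$. The deterministic strategies form a product of copies of $\{\pm1\}$, so the Radon probability measures on them are weak-$*$ compact. Winning a given instance depends on finitely many coordinates. Hence the measures that win it with probability at least $p$ form a closed set. These closed sets have the finite intersection property, so they have a common element. Therefore $C_n\le\ln(1/p)$. ∎

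**Proof of Corollary 1.** Playing independent strategies on consecutive blocks gives $C_{n+m}\le C_n+C_m$. So $C_n(\mathcal F,\gamma)/n$ converges to its infimum, which we call $\kappa(\gamma)$. If $\kappa(\gamma)=0$ for every $\gamma>0$, Theorem 1 gives $R_n=o(n)$. If $\kappa(\gamma)>0$ for some $\gamma>0$, choose $s\in(0,1/2]$ with $s\ln(44/s)<\kappa(\gamma)$. Theorem 2 then forces $R_n>\beta s^2n/8$ for all $n$. ∎

**Remark.** The proof of Theorem 1 also yields confidence sets. By Markov's inequality, the set $\{h:A(h)+B(h)\le(2/\delta)e^{\lambda^2n/2}\}$ contains the target with probability at least $1-\delta$. By (6), for the best $\lambda$ its diameter is at most $2\gamma n+\sqrt{8n\ln(2/(p\delta))}$. Hence every estimable class has confidence sets of diameter $o(n)$.

## 6 COMPARISON WITH STATISTICAL AND ONLINE LEARNING

We now locate the estimable classes relative to the two classical notions of learnability. The answer depends on convexity.

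### 6.1 Convex Classes

**Theorem 3.** *Assume (H1–H3). Every online learnable class is estimable. If $\mathcal F$ is convex and not online learnable, there is $c>0$ with the following property. For every $n$ there is a deterministic design under which every estimator, even one that knows the design, has expected error at least $cn$ for some $f\in\mathcal F$.*

**Remark.** The monotone functions from $[0,1]$ to $[-\rho,\rho]$ form a convex class containing the thresholds. So monotone regression, which is consistent under every fixed design, has no consistent estimator under adaptive designs.

We use versions of two known lemmas. Their proofs are included in the Appendix.

**Lemma 3** (Ben-David et al., 2009; Rakhlin et al., 2015b). *Suppose that no tree with more than $d$ levels is $\gamma$-shattered. There is a set of at most $(1+n\lceil2/\gamma\rceil)^d$ rules, each predicting a number from $x_{\le t}$, with the following property. For every $f\in\mathcal F$ and $x_{\le n}$, some rule is within $2\gamma$ of $f(x_t)$ in every round.*

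**Lemma 4** (after Shelah; see Hodges, 1997, and Jung et al., 2020). *If $\mathcal F$ is not online learnable, there are $c_+>c_-$ in $[-\rho,\rho]$ with the following property. For all $m\ge1$ and $\epsilon>0$, there are points $q_1,\dots,q_m$ and functions $f_0,\dots,f_m\in\mathcal F$ such that $f_j(q_i)$ is within $\epsilon$ of $c_+$ for $i\le j$, and within $\epsilon$ of $c_-$ for $i>j$.*

We call this configuration a *staircase* and put $\Delta=c_+-c_-$. In lower bounds for arbitrary estimators we may treat it as exact. Indeed, clip the estimates to $[-1,1]$ and fix a design on $q_1,\dots,q_m$. Changing the target by at most $\epsilon$ changes the law of the data by at most $n\epsilon/2$ in total variation. It therefore changes the expected error by at most $2n^2\epsilon$, and $\epsilon$ can be chosen after $n$ and $m$.

**Proof of Theorem 3.** Suppose that $\mathcal F$ is online learnable. The players draw two rules from Lemma 3 uniformly at random, and both play the sign of the difference of the predictions. If the rules track $f$ and $g$ respectively, they win at scale $4\gamma$. Hence $C_n(\mathcal F,4\gamma)\le2d\ln(1+n\lceil2/\gamma\rceil)$, and Corollary 1 applies.

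For the second claim we use *probabilistic bisection*. Draw $\theta$ uniformly from $[0,1]$, and let $f_\theta(u)$ equal $c_+$ for $u\le\theta$ and $c_-$ otherwise. In round $t$, query the median $u_t$ of the posterior of $\theta$ given $y_{<t}$. The posterior has a positive density, so $\mathbb P(u_t\le\theta\mid y_{<t})=1/2$. Consequently, the labels are independent with mean $(c_++c_-)/2$.

This design can query only finitely many points, say $m$. On them, the functions $f_\theta$ form an exact staircase, which we identify with the one in Lemma 4. By convexity, $g=(f_0+f_m)/2$ belongs to $\mathcal F$. It equals $(c_++c_-)/2$ at every $q_i$. Thus $f_\theta$ and $g$ satisfy (3) under the same design, and $\|f_\theta-g\|=\Delta n/2$. Lemma 1 gives the claim for any $c<\Delta/4$. ∎

### 6.2 Non-Convex Classes

Without convexity, online learnability is no longer necessary.

**Theorem 4.** *Assume (H1–H3). Then $R_n(\mathcal F)\le\sqrt{8nC}$ in each of the following cases.*

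*(a) $\mathcal F$ is totally ordered pointwise, and $C=\ln2$.*

*(b) $\mathcal F=\rho\mathcal H$, where $\mathcal H$ has VC dimension one, and $C=\ln(2n)$.*

*(c) $\mathcal F=\rho\mathcal H$, where $\mathcal X$ is totally ordered and each $h\in\mathcal H$ changes sign at most $k$ times, and $C=(2k+1)\ln(4n+1)$.*

Each case includes the thresholds, whose Littlestone dimension is infinite. The next result shows that such classes need an estimator other than least squares, and that the order $\sqrt n$ cannot be improved.

**Theorem 5.** *Assume (H1–H3), and suppose that $\mathcal F$ is not online learnable. Then least squares over $\mathcal F$ has worst-case expected error $\Omega(n)$, and $R_n(\mathcal F)=\Omega(\sqrt n)$.*

In particular, $E_n=\Theta(\sqrt n)$ for thresholds. In the other direction, case (b) of Theorem 4 does not extend to VC dimension two. The *stumps* on $\mathbb R^2$ are the functions $\operatorname{sign}(\theta-x^{(j)})$ with $\theta\in\mathbb R$ and $j\in\{1,2\}$. They induce at most six labelings on any three points, and their VC dimension is two.

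**Theorem 6.** *Let $0<\eta<1/2$ and $n\ge1$.*

*(a) If $\mathcal H$ contains the stumps on $\mathbb R^2$, then $E_n(\mathcal H)=\eta n$.*

*(b) For affine halfspaces in $\mathbb R^3$, there is a design under which every estimator, even one that knows the design, gets at least $\eta(1-\eta)n$ labels wrong in expectation for some target.*

**Remark.** By part (a), returning the noisy labels is exactly minimax for halfplanes. Also, the stumps are a union of two totally ordered classes. So estimability, unlike statistical and online learnability, is not preserved by finite unions.

**Proof of Theorem 4.** By Theorem 1, it suffices to show $C_n(\mathcal F,0)\le C$. In (b) and (c) we regard $f,g$ as $\pm1$-valued. A round is won if both players output $f(x_t)$, or if both output $-g(x_t)$.

(a) The players toss one common coin and play its outcome in every round.

(b) The players guess the first round $i$ with $f(x_i)\ne g(x_i)$, and the value $f(x_i)$. There are $2n$ guesses. They play $+1$ before round $i$.

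For $t\ge i$, the class realizes at most three sign patterns on $(x_i,x_t)$. So it realizes at most one pair of opposite patterns. If there is such a pair, the players take its member whose first entry is the guessed sign, and play the second entry. Otherwise they play $+1$.

Their outputs always coincide, so they win every round with $f(x_t)=g(x_t)$. If the guess is correct and $f(x_t)\ne g(x_t)$, the patterns of $f$ and $g$ form the opposite pair, and both players output $f(x_t)$.

(c) The intervals of constancy of $f$ and $g$ have a common refinement into at most $2k+1$ intervals, which we call cells. Call $x_t$ a *marker* if it is the first input in its cell. The players guess the rounds of the markers, and the values of $f$ and $g$ there. There are at most $(4n+1)^{2k+1}$ guesses. Suppose that the guess is correct.

At a marker, both play $f(x_t)$. Any other $x_t$ shares its cell with the nearest earlier marker weakly to its left or weakly to its right. If only one of these exists, we use it for both. There are three cases.

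- If $f$ agrees on the two markers, both players know $f(x_t)$ and play it.
- Otherwise, if $g$ agrees on the two markers, both know $g(x_t)$ and play $-g(x_t)$.
- Otherwise, each player identifies the correct marker by evaluating their own function at $x_t$. Both then play $f(x_t)$. ∎

**Proof of Theorem 5.** Take a staircase with $m=2^n-1$ points. Under binary search, the $t$th query is a function of the previous answers $\omega_{<t}$. Every answer sequence $\omega\in\{c_+,c_-\}^n$ is matched, up to $\epsilon$, by one of the $f_j$.

For least squares, let the target be $f_0$, and let the search proceed as if the answer were $c_+$ exactly when $y_t=1$. The squared loss is $4$-Lipschitz in predictions from $[-1,1]$, and $(1-c_-)^2-(1-c_+)^2\ge2\Delta(1-\rho)$. So the matching $f_j$ improves on the total squared loss of $f_0$ by at least

$$2\Delta(1-\rho)\,\#\{t:y_t=1\}-8n\epsilon .$$

A least squares solution $\hat f$ improves on it at least as much, and its improvement is at most $4\|\hat f-f_0\|$. Since $\mathbb P(y_t=1)\ge(1-\rho)/2$,

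$$\mathbb E\|\hat f-f_0\|\ge\Delta(1-\rho)^2n/4-2n\epsilon .$$

This is $\Omega(n)$ for small $\epsilon$.

For the second claim, treat the staircase as exact, and let $r=\sqrt{1-\rho^2}/(4\sqrt n)$. We define two laws of $(\omega,y)$. In both, the inputs follow the binary search along $\omega$.

- Under $P$, the answers are independent with $P(\omega_t=c_+)=r$, and the target $f$ is the function matching $\omega$.
- Under $Q$, the target is $f_0$. After seeing $y_t$, the design draws $\omega_t$ from $P(\omega_t\in\cdot\mid y_t)$.

Under each law the pairs $(\omega_t,y_t)$ are i.i.d. The laws differ only through the mean of $y_t$, which is $c_-+r\Delta$ under $P$ and $c_-$ under $Q$. Bounding each one-round divergence by the $\chi^2$-divergence gives

$$\mathrm{KL}(P\|Q)\le\frac{nr^2\Delta^2}{1-c_-^2}\le\frac14 .$$

By Pinsker's inequality, the total variation distance is below $1/2$. Let $J=\#\{t:\omega_t=c_+\}$. For every outcome, $\|\hat f-f\|+\|\hat f-f_0\|\ge\Delta J$. Therefore

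$$\mathbb E_P\|\hat f-f\|+\mathbb E_Q\|\hat f-f_0\|\ge\Delta\sum_{\omega,y}\min(P,Q)\,J\ge\frac{\Delta nr}{2}\Big(P\big(J\ge\tfrac{nr}{2}\big)-\frac12\Big).$$

Under $P$, the variable $J$ is binomial with mean $nr=\Theta(\sqrt n)$, so the last probability tends to one. ∎

**Proof of Theorem 6.** (a) Draw i.i.d. triples $(y_t,\omega_t,\omega_t')$ as follows. The sign $y_t$ is uniform. The pair $(\omega_t,\omega_t')$ equals $(y_t,y_t)$, $(-y_t,y_t)$ or $(y_t,-y_t)$, with probabilities $1-2\eta$, $\eta$ and $\eta$. Set

$$x_t=\sum_{i<t}2^{-i}(\omega_i,\omega_i'),\qquad(\theta,\theta')=\sum_{i\le n}2^{-i}(\omega_i,\omega_i').$$

The stumps $h(x)=\operatorname{sign}(\theta-x^{(1)})$ and $h'(x)=\operatorname{sign}(\theta'-x^{(2)})$ satisfy $h(x_t)=\omega_t$ and $h'(x_t)=\omega_t'$.

The tuple $(h,x_{\le t},y_{<t})$ determines $\omega_t$, and it is a function of $\omega_t$ and the triples of the other rounds. So the conditional mean of $y_t$ given this tuple is $\mathbb E[y_t\mid\omega_t]=\rho h(x_t)$. The same holds for $h'$, which proves (3). The two stumps disagree on $2\eta n$ inputs in expectation. Lemma 1 gives $E_n\ge\eta n$, and the noisy labels attain this value.

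(b) Run two independent probabilistic bisections with $c_\pm=\pm\rho$. Denote their thresholds, queries and labels by $(\theta,u_t,y_t)$ and $(\theta',v_t,y_t')$. Each label sequence is uniform on $\{\pm1\}^n$. Put $\sigma_t=y_ty_t'$, and consider the data $(x_t,y_t)$ and the halfspaces given by

$$x_t=(u_t,\sigma_tv_t,\sigma_t),\qquad h(x)=\operatorname{sign}(\theta-x^{(1)}),\qquad h'(x)=\operatorname{sign}(\theta'x^{(3)}-x^{(2)}).$$

Ties have probability zero. Only finitely many inputs can occur, so only finitely many restrictions of $h$ and $h'$ matter.

Consider the design that draws $\sigma_t$ uniformly, computes $u_t$ by bisection from $(y_i)_{i<t}$, and computes $v_t$ by bisection from $(\sigma_iy_i)_{i<t}$. In our construction, $\sigma$ is uniform and independent of $(\theta,y)$. So, given $\theta$, the data follow this design with target $h$. Likewise, $\sigma$ is uniform and independent of $(\theta',y')$. Given $\theta'$, the past and $x_t$, the label $y_t=\sigma_ty_t'$ has mean

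$$\rho\,\sigma_t\operatorname{sign}(\theta'-v_t)=\rho h'(x_t).$$

So, given $\theta'$, the data follow the same design with target $h'$.

The event $y_t\ne h(x_t)$ depends only on the first bisection. The event $y_t\ne h'(x_t)$ is the same as $y_t'\ne\operatorname{sign}(\theta'-v_t)$, so it depends only on the second. Each has probability $\eta$. Hence $\mathbb P(h(x_t)\ne h'(x_t))=2\eta(1-\eta)$, and Lemma 1 completes the proof. ∎

## 7 DISCUSSION AND FUTURE WORK

We have characterized the bounded classes that can be estimated consistently from adaptively collected data. Online learnability is the exact boundary for convex classes, and least squares cannot go beyond it for any class. Other estimators can, but they do not reach all classes of finite VC dimension.

Several questions remain. Theorems 1 and 2 decide consistency, but they do not determine the rate for every class. We do not know whether the condition can be expressed through a shattering dimension, or which non-convex classes become estimable when the design is known. Our lower bounds use binary labels, and a known additive noise law, such as a Gaussian, may lead to a different boundary. Finally, the estimator of Theorem 1 need not be computationally efficient.

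## A Appendix

### A.1 Proofs of Section 5

**Proof of Lemma 1.** Fix a value $f_0$ of $f$. Given $f=f_0$ and the history, the conditional law of the next action, which is either stopping or an input, defines a design. By (3), the conditional law of the data is the one generated by this design with target $f_0$. Hence $\mathbb E\|\hat f-f\|$ is at most the worst-case error of the estimator. The same holds for $\mathbb E\|\hat f-g\|$. The triangle inequality gives the bound. If all the designs that arise are equal, the argument uses only the error under that design. ∎

**Proof of Lemma 2.** Let $\pi$ be the law of $(f,g)$, and put $\delta=f(x)-g(x)$. Consider variables $m(f,g,y)\ge0$, indexed by the support of $\pi$ and by $y\in\{\pm1\}$, with

$$m(f,g,1)+m(f,g,-1)\le\pi(f,g).$$

Maximize $\sum m(f,g,y)\,|\delta|$ subject to

$$\sum_{g,y}m(f,g,y)(y-f(x))=0\ \text{ for all }f,\qquad\sum_{f,y}m(f,g,y)(y-g(x))=0\ \text{ for all }g .$$

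This linear program is feasible, since $m=0$ is allowed, and it is bounded. Let $m$ be optimal, with value $V$. Set $\mathbb P(z=y\mid f,g)=\epsilon\,m(f,g,y)/\pi(f,g)$ for $y=\pm1$, and let $z=0$ otherwise. Then $\mathbb P(z\ne0)\le\epsilon$, the identities (4) hold, and the left side of (5) equals $\epsilon V$. It remains to find signs that lose with probability at most $V/\beta$.

By strong duality, there are multipliers $u=u(f)$ and $v=v(g)$ for the equality constraints such that $V=\mathbb E\max(\Psi,0)$, where

$$\Psi=\max_{y=\pm1}\big\{|\delta|+u\,(y-f(x))-v\,(y-g(x))\big\}=|\delta|+|u-v|-uf(x)+vg(x).$$

For any $w$ between $u$ and $v$, assumption (H1) gives

$$-uf(x)+vg(x)=-w\delta-(u-w)f(x)+(v-w)g(x)\ge-w\delta-\rho|u-v| .$$

Therefore

$$\Psi\ge|\delta|-w\delta+(1-\rho)|u-v| . \tag{7}$$

Draw $\tau$ uniformly from $[-1/2,1/2]$, and set $a(f)=\operatorname{sign}(u(f)-\tau)$ and $b(g)=\operatorname{sign}(v(g)-\tau)$. Fix $(f,g)$ and consider two cases.

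- Some $w$ between $u$ and $v$ has $|w|\le1/2$. Then (7) gives $\Psi\ge\beta\,(\mathbf 1\{|\delta|>\gamma\}+|u-v|)$. The signs differ with probability at most $|u-v|$, and equal signs can lose only if $|\delta|>\gamma$. So $\Psi\ge\beta\,\mathbb P_\tau(\text{lose})$.
- Both $u$ and $v$ exceed $1/2$, or both are below $-1/2$. Then $a=b=\operatorname{sign}(u)$. The players lose only if $\operatorname{sign}(u)\,\delta<-\gamma$. In that case, (7) with $w=u$ gives $\Psi\ge|\delta|\ge\beta$.

In both cases $\beta\,\mathbb P_\tau(\text{lose})\le\max(\Psi,0)$. Average over $(f,g)$ and fix a value of $\tau$ that does at least as well as the average. ∎

### A.2 Proofs of Section 6

**Proof of Lemma 3.** For a nonempty $\mathcal V\subseteq\mathcal F$, let $\dim\mathcal V$ be the largest number of levels of a tree that it $\gamma$-shatters. Cover $[-1,1]$ with $\lceil2/\gamma\rceil$ closed intervals of length $\gamma$. Call an interval $I$ *full* for $(\mathcal V,x)$ if $\{f\in\mathcal V:f(x)\in I\}$ is nonempty and has dimension $\dim\mathcal V$.

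Two full intervals are at distance less than $2\gamma$, since otherwise $x$ would be the root of a deeper shattered tree. So some number is within $2\gamma$ of every point of every full interval. A rule starts with $\mathcal V=\mathcal F$ and always predicts such a number. It is specified by a list of at most $d$ pairs $(t,I)$: after round $t$, it keeps only the functions whose value at $x_t$ lies in $I$. If $\mathcal V$ becomes empty, it predicts zero.

Given $f$ and $x_{\le n}$, list each round in which the error exceeds $2\gamma$, together with an interval containing $f(x_t)$. Each update keeps $f$ in $\mathcal V$ and lowers the dimension. So the list has at most $d$ entries. ∎

**Proof of Lemma 4.** An *embedded subtree* is a complete binary tree formed from nodes of a larger one, preserving left and right descent. An embedded subtree of a shattered tree is shattered.

We use the following fact. If the nodes of a tree with $d_1+\dots+d_k$ levels are colored with $k$ colors, then for some $i$ there is an embedded subtree of color $i$ with $d_i$ levels. This is trivial if some $d_i=0$. Otherwise, let $i$ be the color of the root, lower $d_i$ by one, and apply induction to both children. Either another color succeeds, or the root joins two subtrees of color $i$.

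Now choose $\gamma>0$ such that arbitrarily deep trees are $\gamma$-shattered. Let $\epsilon<\gamma/2$, and partition $[-1,1]$ into finitely many intervals of length at most $\epsilon$. Start with $\mathcal F_1=\mathcal F$ and a deep shattered tree.

At stage $i$, pick $h_i\in\mathcal F_i$ and color each node $\nu$ by the interval containing $h_i(x_\nu)$. Pass to a deep monochromatic subtree, whose root carries a point $w_i$ and a number $s_i$. If $h_i(w_i)\ge s_i$, continue with its left subtree and with $\mathcal F_{i+1}=\{f\in\mathcal F_i:f(w_i)\le s_i-\gamma\}$. Otherwise, continue with its right subtree and with $\mathcal F_{i+1}=\{f\in\mathcal F_i:f(w_i)\ge s_i+\gamma\}$. The new class shatters the new tree, so a deep enough initial tree allows any number of stages.

For $i<j$, the construction gives $|h_j(w_i)-h_i(w_i)|\ge\gamma$ and $|h_i(w_j)-h_i(w_i)|\le\epsilon$. Hence $|h_j(w_i)-h_i(w_j)|\ge\gamma/2$. Color each pair $i<j$ by the two intervals containing $h_j(w_i)$ and $h_i(w_j)$. Ramsey's theorem gives $2m+1$ indices whose pairs all have the same color. Renumber them $0,\dots,2m$, and set $f_j=h_{2j}$ and $q_i=w_{2i-1}$.

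This is a staircase with accuracy $\epsilon$, whose two values lie in $[-\rho,\rho]$ and differ by at least $\gamma/2$. Reversing the order of both the points and the functions, if necessary, puts the larger value at $i\le j$. Finally, let $m\to\infty$ and $\epsilon\to0$ along a subsequence on which the two values converge. Their limits $c_+>c_-$ work for all $m$ and $\epsilon$, because an initial part of a staircase is again a staircase. ∎
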